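\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A Short Proof that the P\'olya-Gamma \\ Gibbs Sampler is Trace-class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For logistic regression with a proper normal prior, the Markov
  operator of the P\'olya-Gamma Gibbs sampler is known to be
  trace-class.  A short proof is given, with no restriction on the
  data or on the parameters of the prior.  The trace is bounded by an
  exponential moment of one step of the chain started at the origin.
  That moment is finite because the length of the step is at most an
  affine function of the length of a standard normal vector.  The
  proof needs no determinants, no algebra with normal densities, and
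  no moments of the P\'olya-Gamma distribution.  Its two inequalities
  also yield the finite variance condition used in Monte Carlo
  estimation of the spectral gap.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $y = (y_1,\ldots,y_n)^T \in \{0,1\}^n$ record the outcomes of $n$
independent trials, the $i$th of which succeeds with probability
$e^{x_i^T\beta}/(1+e^{x_i^T\beta})$.  The covariate vectors $x_i \in
\mathbb{R}^p$ are fixed, and they form the rows of an $n \times p$
matrix $X$.  Give the coefficient vector $\beta$ a $\mathrm{N}_p(b,B)$
prior, with $B$ positive definite, and write $\pi(\beta \,|\, y)$ for
the posterior density.  The P\'olya-Gamma (PG) Gibbs sampler of
\citet{psw} is a data augmentation algorithm with this invariant
density.

Two families of distributions enter the algorithm.  The first is the
$\mathrm{PG}(1,d)$ family, $d \ge 0$, whose probability density
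functions (pdfs) on $\mathbb{R}_+ = (0,\infty)$ are
\begin{equation}
  \label{eq:pg}
  f(z;d) = \cosh(d/2) \, e^{-d^2 z/2} \, g(z) \;.
\end{equation}
Here $g = f(\cdot\,;0)$ is the $\mathrm{PG}(1,0)$ pdf, whose explicit
form will not be needed.  The second is a family of normal
distributions indexed by $w \in \mathbb{R}_+^n$ and specified through
\[
  \Sigma(w) = \bigg( B^{-1} + \sum_{i=1}^n w_i x_i x_i^T \bigg)^{-1}
  \qquad \text{and} \qquad
  v = B^{-1} b + \sum_{i=1}^n \Big( y_i - \frac{1}{2} \Big) x_i \;.
\]
Note that $v$ does not depend on $w$.  The sampler generates a Markov
chain $\{\beta^{(m)}\}_{m=0}^\infty$ by repeating the following steps.
\begin{enumerate}
\item Given $\beta^{(m)}$, generate $W = (W_1,\ldots,W_n)^T$ with
  independent components $W_i \sim \mathrm{PG}(1,|x_i^T\beta^{(m)}|)$.
\item Given $W$, generate $\beta^{(m+1)} \sim \mathrm{N}_p \big(
  \Sigma(W) v, \Sigma(W) \big)$.
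\end{enumerate}

The subject of this paper is the main theoretical result of
\citet[Proposition~1]{dh}: the Markov operator of this chain is
\textit{trace-class}.  We derive it from two observations.  First, the
transition density out of $\beta$ is at most $e^{a\|\beta\|}$ times
the transition density out of the origin, for a constant $a$.  Second,
the chain has finite exponential moments after one step.

Among earlier analyses of the sampler, \citet{ch} established uniform
ergodicity under the normal prior.  Under a flat prior, \citet{wr}
established geometric ergodicity, and \citet{cr} obtained the
trace-class property for one-way ANOVA designs.  The work closest to
ours is that of \citet{dh} and of \citet[Section~4.2]{ck}, who had
also verified the trace-class property under the normal prior, as a
hypothesis of their method for estimating the spectrum.  We have not
seen the appendix that contains the latter proof, so the step-by-step
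comparison in Section~\ref{sec:trace} is with \citet{dh}.

The elementary tools used here are familiar.  Bounds on the hyperbolic
cosine and the comparison of $\Sigma(w)$ with $B$ go back to
\citet{ch}, and \citet{dh} make a similar comparison.
\citet[Theorem~4.1]{bk} use it to bound the one-step second moment of
the chain, and our second observation is the analogue of their bound
for exponential moments.  Like \citet{dh}, we start from the standard
integral criterion for the trace-class property.  Our contribution is
the reduction of that integral to a one-step moment, which removes the
calculation.

Section~\ref{sec:trace} states the result and explains where the
saving comes from.  Section~\ref{sec:variance} shows that the finite
variance result of \citet{dh}, which they deduce from an estimate
inside their trace-class proof, also follows from the shorter
argument.  The proofs are in the Appendix.

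\section{The Trace-class Property of the PG Gibbs Sampler}
\label{sec:trace}

Let $\pi_1(w \,|\, \beta) = \prod_{i=1}^n f(w_i;|x_i^T\beta|)$ be the
pdf sampled in Step~1, and let $\pi_2(\beta \,|\, w)$ be the normal
pdf sampled in Step~2.  From here on, the dependence on $y$ is
suppressed, so the posterior is written $\pi(\beta)$.  The chain has
transition density
\begin{equation}
  \label{eq:k}
  k(\beta,\beta') = \int_{\mathbb{R}_+^n} \pi_2(\beta' \,|\, w) \,
  \pi_1(w \,|\, \beta) \, dw \;,
\end{equation}
and its Markov operator acts on $L^2(\pi)$ by $K\phi(\beta) =
\int_{\mathbb{R}^p} k(\beta,\beta') \phi(\beta') \, d\beta'$.  This
operator is self-adjoint and positive, so it is trace-class precisely
when it is compact with summable eigenvalues.  The sum is its trace,
$\operatorname{tr} K$.

The following criterion holds for data augmentation operators in
general (\citealp{buja}; \citealp[Theorem~2]{qhk}):
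\begin{equation}
  \label{eq:crit}
  \text{if } \int_{\mathbb{R}^p} k(\beta,\beta) \, d\beta < \infty,
  \text{ then $K$ is trace-class and this integral is }
  \operatorname{tr} K \;.
\end{equation}
Its short proof is recalled in Appendix~\ref{app:C}.

Write $\|\cdot\|$ for the Euclidean norm of a vector and for the
spectral norm of a matrix.  With $Z \sim \mathrm{N}_p(0,I_p)$, define
\[
  a = \frac{1}{2} \sum_{i=1}^n \|x_i\|
  \qquad \text{and} \qquad
  M(t) = E \exp \Big\{ t \big( \|B\| \, \|v\| + \|B\|^{1/2} \|Z\|
  \big) \Big\} \;, \quad t \ge 0 \;.
\]
Every $M(t)$ is finite, since $e^{c\|z\| - \|z\|^2/2}$ is integrable
over $\mathbb{R}^p$ for each constant $c$.  The next result is proven
in Appendix~\ref{app:A}.

\begin{proposition}
  \label{prop:tc}
  For all $n$, $p$, $X$, $y$, $b$ and positive definite $B$, the
  operator $K$ is trace-class, and
  \[
    \operatorname{tr} K \le E \Big[ e^{a\|\beta^{(1)}\|} \;\Big|\;
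    \beta^{(0)} = 0 \Big] \le M(a) \;.
  \]
\end{proposition}

In particular, $X$ may have any rank, and $p$ may exceed $n$.  As
usual, since $k$ is strictly positive, compactness implies that the
second largest eigenvalue $\lambda_*$ is less than one and that the
spectral gap is $1-\lambda_*$ \citep[Section~2]{qhk}.

To bound the integral in \eqref{eq:crit}, \citet{dh} multiply out
$\pi_1\pi_2$.  The factors $e^{-d^2z/2}$ from \eqref{eq:pg} then merge
with the exponent of $\pi_2$ and change its precision matrix to
$B^{-1} + 2\sum_i w_i x_i x_i^T$.  Renormalizing produces a ratio of
determinants, which they control with Minkowski's determinant
inequality.  They also expand the product of hyperbolic cosines over
the $2^n$ subsets of $\{1,\ldots,n\}$, following \citet{cr}, and
evaluate a Gaussian integral for each subset.

We instead discard the factors $e^{-d^2z/2}$ at the outset and leave
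$\pi_2$ intact.  Because $\pi_2$ remains a pdf, integrating against it
is just taking an expectation, and none of the steps above arises.  In
particular, we never meet the normalizing factor
$\det\Sigma(w)^{-1/2}$, which is unbounded in $w$ when $X \ne 0$, and
which a pointwise bound on $\pi_2$ has to accommodate.

\section{Finite Variance in the Approximation of $\lambda_*$}
\label{sec:variance}

For each positive integer $l$, Proposition~\ref{prop:tc} gives the
finite upper bound $\lambda_* \le (\operatorname{tr} K^l - 1)^{1/l}$.
\citet{qhk} estimate $\operatorname{tr} K^l$ using a positive
auxiliary pdf $h$ on $\mathbb{R}^p$.  One draws $\beta^* \sim h$, runs
the chain for $l-1$ iterations from $\beta^*$, and performs Step~1
once more to obtain $w^*$.  The estimator is an average of independent
copies of $\pi_2(\beta^* \,|\, w^*)/h(\beta^*)$.  By their
Corollary~5, its variance is finite whenever
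\[
  J(h) := \int_{\mathbb{R}_+^n} \int_{\mathbb{R}^p}
  \frac{\pi_1(w \,|\, \beta) \, \pi_2^3(\beta \,|\, w)}{h^2(\beta)}
  \, d\beta \, dw < \infty \;.
\]
\citet[Proposition~2]{dh} verify this condition for multivariate
Student's $t$ densities.  Such densities decay polynomially, so they
are covered by the following statement, which is proven in
Appendix~\ref{app:B}.

\begin{proposition}
  \label{prop:fv}
  If there are constants $c,t > 0$ such that $h(\beta) \ge c \,
  e^{-t\|\beta\|}$ for all $\beta \in \mathbb{R}^p$, then
  \[
    J(h) \le \frac{M(a+2t)}{c^2 (2\pi)^p} \, \det \Big( B^{-1} +
    \frac{1}{4} X^T X \Big) < \infty \;.
  \]
\end{proposition}

\vspace*{8mm}

\noindent{\LARGE \bf Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:tc}}
\label{app:A}

\begin{proof}
In \eqref{eq:pg} we have $\cosh(d/2) \le e^{d/2}$ and $e^{-d^2z/2} \le
1$, so $f(z;d) \le e^{d/2} f(z;0)$.  Taking $d = |x_i^T\beta| \le
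\|x_i\| \, \|\beta\|$ and multiplying over $i$ gives
\begin{equation}
  \label{eq:one}
  \pi_1(w \,|\, \beta) \le e^{a\|\beta\|} \, \pi_1(w \,|\, 0) \;.
\end{equation}
Hence $k(\beta,\beta) \le e^{a\|\beta\|} k(0,\beta)$, by \eqref{eq:k}.

Step~2 can be carried out by setting $\beta^{(1)} = \Sigma(W) v +
\Sigma(W)^{1/2} Z$, with $Z \sim \mathrm{N}_p(0,I_p)$ independent of
$W$.  Since $\Sigma(W)^{-1} - B^{-1}$ is positive semidefinite,
$\|\Sigma(W)\| \le \|B\|$.  Thus, whatever the value of $W$,
\begin{equation}
  \label{eq:two}
  \|\beta^{(1)}\| \le \|B\| \, \|v\| + \|B\|^{1/2} \|Z\| \;.
\end{equation}
Therefore
\[
  \int_{\mathbb{R}^p} k(\beta,\beta) \, d\beta
  \le \int_{\mathbb{R}^p} e^{a\|\beta\|} \, k(0,\beta) \, d\beta
  = E \Big[ e^{a\|\beta^{(1)}\|} \;\Big|\; \beta^{(0)} = 0 \Big]
  \le M(a) < \infty \;,
\]
and \eqref{eq:crit} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:fv}}
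\label{app:B}

\begin{proof}
A normal pdf is largest at its mean, so $\pi_2^2(\beta \,|\, w) \le
(2\pi)^{-p} \det \Sigma(w)^{-1}$.  Together with \eqref{eq:one} and
the hypothesis on $h$, this gives
\[
  J(h) \le \frac{1}{c^2 (2\pi)^p} \int_{\mathbb{R}_+^n} \bigg[
  \int_{\mathbb{R}^p} e^{(a+2t)\|\beta\|} \, \pi_2(\beta \,|\, w) \,
  d\beta \bigg] \det \Sigma(w)^{-1} \, \pi_1(w \,|\, 0) \, dw \;.
\]
By \eqref{eq:two}, the term in brackets is at most $M(a+2t)$.  The
determinant of $\Sigma(w)^{-1} = B^{-1} + \sum_i w_i x_i x_i^T$ is
affine in each $w_i$ separately, because $x_i x_i^T$ has rank at most
one.  Under $\pi_1(\cdot \,|\, 0)$, the coordinates of $w$ are
independent $\mathrm{PG}(1,0)$ variables, each with mean $1/4$
\citep{psw}.  The expected determinant is therefore obtained by
replacing each $w_i$ with $1/4$, which gives $\det(B^{-1} + X^TX/4)$.
\end{proof}

\section{Proof of the Criterion \eqref{eq:crit}}
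\label{app:C}

This argument is standard, and is included only to keep the paper
self-contained.

\begin{proof}
The $i$th factor of the likelihood equals $e^{(y_i - 1/2) x_i^T\beta}
/ \{2\cosh(x_i^T\beta/2)\}$.  The hyperbolic cosines thus cancel in
the joint pdf
\[
  \pi(\beta) \, \pi_1(w \,|\, \beta) \propto \exp \Big\{ v^T\beta -
  \frac{1}{2} \beta^T \Sigma(w)^{-1} \beta \Big\} \prod_{i=1}^n g(w_i)
  \;.
\]
It follows that $\pi(\beta) \, \pi_1(w \,|\, \beta) = \rho(w) \,
\pi_2(\beta \,|\, w)$, where $\rho$ is the marginal pdf of $w$.  Put
$r(\beta,w) = \pi_2(\beta \,|\, w)/\pi(\beta)$, so that $r\pi = \pi_2$
and $r\rho = \pi_1$.  Then
\[
  \int_{\mathbb{R}^p} \int_{\mathbb{R}_+^n} r^2(\beta,w) \, \rho(w) \,
  \pi(\beta) \, dw \, d\beta = \int_{\mathbb{R}^p} k(\beta,\beta) \,
  d\beta \;.
\]
If this quantity is finite, the integral operator $T: L^2(\pi) \to
L^2(\rho)$ with kernel $r$ is Hilbert--Schmidt, and the quantity is
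its squared Hilbert--Schmidt norm.  Now
\[
  T\phi(w) = \int_{\mathbb{R}^p} \phi(\beta) \, \pi_2(\beta \,|\, w)
  \, d\beta
  \qquad \text{and} \qquad
  T^*\psi(\beta) = \int_{\mathbb{R}_+^n} \psi(w) \, \pi_1(w \,|\,
  \beta) \, dw \;,
\]
so $K = T^*T$ by \eqref{eq:k}.  Hence $K$ is self-adjoint, positive
and trace-class, with $\operatorname{tr} K = \|T\|_{\mathrm{HS}}^2$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Brown and Khare(2026)]{bk}
Brown, A. and Khare, K. (2026).
Hyper-V uniform ergodicity of Markov chains.
arXiv:2608.12738.

\bibitem[Buja(1990)]{buja}
Buja, A. (1990).
Remarks on functional canonical variates, alternating least squares
methods and ACE.
\textit{Annals of Statistics} \textbf{18} 1032--1069.

\bibitem[Chakraborty and Khare(2019)]{ck}
Chakraborty, S. and Khare, K. (2019).
Consistent estimation of the spectrum of trace class data augmentation
algorithms.
\textit{Bernoulli} \textbf{25} 3832--3863.

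\bibitem[Choi and Hobert(2013)]{ch}
Choi, H. M. and Hobert, J. P. (2013).
The Polya-Gamma Gibbs sampler for Bayesian logistic regression is
uniformly ergodic.
\textit{Electronic Journal of Statistics} \textbf{7} 2054--2064.

\bibitem[Choi and Rom\'an(2017)]{cr}
Choi, H. M. and Rom\'an, J. C. (2017).
Analysis of Polya-Gamma Gibbs sampler for Bayesian logistic analysis
of variance.
\textit{Electronic Journal of Statistics} \textbf{11} 326--337.

\bibitem[Davis and Hobert(2021)]{dh}
Davis, B. and Hobert, J. P. (2021).
Approximating the spectral gap of the P\'olya-Gamma Gibbs sampler.
arXiv:2104.13419.

\bibitem[Polson et~al.(2013)]{psw}
Polson, N. G., Scott, J. G. and Windle, J. (2013).
Bayesian inference for logistic models using P\'olya-Gamma latent
variables.
\textit{Journal of the American Statistical Association} \textbf{108}
1339--1349.

\bibitem[Qin et~al.(2019)]{qhk}
Qin, Q., Hobert, J. P. and Khare, K. (2019).
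Estimating the spectral gap of a trace-class Markov operator.
\textit{Electronic Journal of Statistics} \textbf{13} 1790--1822.
Results are numbered as in arXiv:1704.00850.

\bibitem[Wang and Roy(2018)]{wr}
Wang, X. and Roy, V. (2018).
Geometric ergodicity of P\'olya-Gamma Gibbs sampler for Bayesian
logistic regression with a flat prior.
\textit{Electronic Journal of Statistics} \textbf{12} 3295--3311.

\end{thebibliography}

\end{document}
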